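\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exam}[thm]{Example}
\newcommand{\eps}{\varepsilon}

\title{Exact perturbation exponents for the matrix equation $X+A^*\widehat{X}^{-1}A=Q$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let the equation $X+A^*\widehat X^{-1}A=Q$, with $A$ of size $mn\times n$ and $\widehat X=I_m\otimes X$, have a positive definite solution. We determine the exact order of the largest change in its maximal solution under small perturbations of $A$ and $Q$ that preserve solvability. No stability assumption is made. The bound is a two-sided matrix inequality, optimal in every direction up to a factor which depends on the equation. Its exponents are rational. Given the maximal solution and the normalized composition factors of the coefficients, they can be found by polynomially many exact arithmetic operations. We then give a combinatorial characterization of the set of H\"older exponents which occur for fixed $m\ge2$ and arbitrary $n$. Above $5/32$ this set consists of $1$, the sequence $1/2,\,1/4,\,3/16,\,11/64,\ldots$, and its limit $1/6$. It also contains $5/32$ and every rational number in $(0,1/8]$.

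\bigskip
\noindent Keywords: Nonlinear matrix equation; Maximal solution; Critical case; H\"older exponent; Weight filtration.

\bigskip
\noindent AMS Subject Classification: 15A24; 47H14; 65F35
\end{abstract}

\section{Introduction}

The subject of this paper is the sensitivity of the equation
\begin{equation}\label{eq1}
X+A^*\widehat X^{-1}A=Q,\qquad\mbox{that is,}\qquad X+\sum_{i=1}^mA_i^*X^{-1}A_i=Q .
\end{equation}
Here $Q$ is positive definite of order $n$, the complex $n\times n$ matrices $A_1,\ldots,A_m$ form the block column $A$, and $\widehat X=I_m\otimes X$. We call Eq.~(\ref{eq1}) solvable if it has a positive definite solution. There is then a largest such solution $X_L$, the maximal solution.

The basic theory for $m=1$ is in \cite{AMT,ERR,GL}. The case $m\ge2$ goes back to Long et al.\ \cite{LHZ} and He and Long \cite{HL}, and a nonsymmetric version governs tree-like processes \cite{BLM}. Hasanov and Hakkaev \cite{HH} proved that
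\begin{equation}\label{rho}
\rho\Big(\sum_{i=1}^m(X_L^{-1}A_i)^T\otimes(X_L^{-1}A_i)^*\Big)\le1 .
\end{equation}
The equation is \emph{critical} if equality holds.

Perturbation bounds were given by Xu \cite{Xu}, Sun and Xu \cite{SX} and Hasanov and Ivanov \cite{HI} for $m=1$, and by Duan et al.\ \cite{DLL} and Hasanov \cite{H} for general $m$. These bounds are of Lipschitz type, and their hypotheses exclude the critical case. In \cite{H} the error is estimated through $P^{-1}\Delta X_LP^{-1}$, where $P$ is a positive definite weight, and the choice of $P$ is left open.

In the critical case one expects fractional powers. For $m=1$ they are suggested by the splitting of Jordan blocks \cite{MBO}. For general $m$, the matrix $X_L$ is the largest positive definite solution of a linear matrix inequality. For such inequalities Sturm \cite{S} proved error bounds with exponent $2^{-k}$, where $k$ is the singularity degree; see also \cite{SWW}. These bounds need not give the true exponent of a particular problem.

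We find the true exponents for every solvable equation (\ref{eq1}). We construct a matrix
\[
D(\eps)=S^*\,\mathrm{diag}(\eps^{\alpha_1},\ldots,\eps^{\alpha_n})\,S,\qquad 0<\alpha_1\le\dots\le\alpha_n\le1,
\]
with $S$ nonsingular and the $\alpha_j$ rational. Every perturbation of small size $\eps$ which preserves solvability satisfies $-cD(\eps)\le\Delta X_L\le cD(\eps)$, and one of them satisfies $\Delta X_L\ge c^{-1}D(\eps)$ (Theorem~\ref{main}). The constant $c$ depends on the equation. Next we characterize the possible values of the H\"older exponent $\alpha_1$. For $m=1$ they are $1$ and $1/(2p)$, $p=1,2,\ldots$ For each $m\ge2$, with $n$ arbitrary, the list begins
\[
1,\ \frac12,\ \frac14,\ \frac3{16},\ \frac{11}{64},\ \ldots,\ \frac16+\frac{1}{3\cdot4^{j}},\ \ldots,\ \frac16,\ \frac5{32},
\]
and it contains all rational numbers in $(0,1/8]$ (Theorems~\ref{char} and~\ref{spec}). Thus $1/3$ and $1/5$ never occur, while $3/16$ and $1/9$ do.

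Several ideas have precedents in other problems. Exponents $2^{-k}$ arise in decomposable critical branching processes \cite{FN}. Kr\"uger and Renfrew \cite{KR} obtain the singular exponents of a vector Dyson equation from an averaging problem. Haiden et al.\ \cite{HKKP} describe the asymptotics of a flow of Hermitian metrics by an algebraically defined filtration. Our filtration is a different one. We also use dissipation inequalities, as in \cite{W}, and value iteration followed by rounding, as in \cite{ZP}.

Section~\ref{s2} states the problem and collects the tools. The perturbation bound is proved in Section~\ref{s3}. Section~\ref{s4} treats the set of exponents and their computation. Examples and final comments are in Sections~\ref{s5} and~\ref{s6}.

Inequalities between Hermitian matrices refer to the positive semidefinite order. We write $\rho(\cdot)$ for the spectral radius, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the spectral norm of a matrix or the $\ell^2$ norm of a sequence. For a sequence $y$ we put $(\nabla y)_k=y_{k+1}-y_k$. The notation $F\lesssim G$ means that $F\le cG$ for all small $\eps>0$, with $c$ independent of $\eps$ and of the variable vectors and sequences. We write $F\asymp G$ if $F\lesssim G\lesssim F$.

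\section{Statement of the problem and preliminaries}\label{s2}

Let Eq.~(\ref{eq1}) be solvable. Together with it we take
\begin{equation}\label{eq1p}
\tilde X+\tilde A^*\widehat{\tilde X}{}^{-1}\tilde A=\tilde Q,\qquad \tilde A=A+\Delta A,\quad \tilde Q=Q+\Delta Q,
\end{equation}
with $\Delta Q$ Hermitian. If (\ref{eq1p}) is solvable, we put $\Delta X_L=\tilde X_L-X_L$. We call $\alpha$ the \emph{H\"older exponent} of Eq.~(\ref{eq1}) if
\[
\sup\big\{\|\Delta X_L\|:\ \|\Delta A\|+\|\Delta Q\|\le\eps,\ \mbox{(\ref{eq1p}) is solvable}\big\}\asymp\eps^\alpha .
\]
We ask two questions. \textit{How is $\alpha$, and more generally the order of $\Delta X_L$ in each direction, determined by the coefficients? Which numbers are H\"older exponents?}

We use two facts of real algebraic geometry \cite{BCR}. A function defined by a first-order formula in polynomial inequalities is semialgebraic. A positive semialgebraic function of $\eps$ is asymptotic to $c\eps^q$ as $\eps\downarrow0$, with $c>0$ and $q$ rational. The first lemma is standard.

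\begin{lem}\label{comp}
If $Y>0$ and $Y+A^*\widehat Y^{-1}A\le Q$, then $X_L$ exists and $X_L\ge Y$. In this case the maximal solution $X(t)$ for the right-hand side $Q+tI$ is nondecreasing, continuous and semialgebraic on $[0,\infty)$.
\end{lem}

{\bf Proof.} The iterates $X_0=Q$, $X_{k+1}=Q-A^*\widehat{X_k}^{-1}A$ decrease and stay above every such $Y$. Their limit is therefore the maximal solution. Monotonicity of $X(t)$ follows, and $X(t)$ is semialgebraic by its definition. Since the inverse is operator convex, the pairs $(t,Y)$ with $Y>0$ and $Y+A^*\widehat Y^{-1}A\le Q+tI$ form a convex set. Hence $X(t)$ is concave, and so continuous for $t>0$. Finally, $\lim_{t\downarrow0}X(t)$ is a solution of (\ref{eq1}) which is at least $X_L$, so it equals $X_L$. \hfill\fbox{}

\medskip
A congruence by $X_L^{-1/2}$ changes the size of perturbations only by bounded factors. \emph{From now on we assume that $X_L=I$.} Put
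\[
\Phi(Z)=\sum_{i=1}^mA_i^*ZA_i,\qquad G(Z)=Z(I+Z)^{-1}.
\]
Then $Q=I+\Phi(I)$. A matrix $I+Z>0$ solves (\ref{eq1}) with right-hand side $Q+\Delta$ if and only if
\begin{equation}\label{eqZ}
Z=\Delta+\Phi(G(Z)).
\end{equation}
We write $H=H(\eps)=X(\eps)-I$. This matrix solves (\ref{eqZ}) with $\Delta=\eps I$. Moreover $H\ge\eps I$, $H\to0$ as $\eps\to0$, and $G(H)\asymp H$.

To recognize maximal solutions in examples we need the converse of (\ref{rho}), which was proposed as a hypothesis in \cite[Remark 2.5]{H}.

\begin{lem}\label{maxi}
If $A_1,\ldots,A_m$ satisfy $\rho(\Phi)\le1$ and $Q=I+\Phi(I)$, then $X_L=I$.
\end{lem}

{\bf Proof.} Suppose that $Z=X_L-I\ge0$ is nonzero, and let $\delta$ be its least positive eigenvalue. For $G=G(Z)$ we have $\Phi(G)=Z\ge(1+\delta)G$. Hence $\Phi^k(G)\ge(1+\delta)^kG$ for all $k$, and $\rho(\Phi)>1$. \hfill\fbox{}

\medskip
Next we separate one term from $\Phi$. A similarity brings $(A_1,\ldots,A_m)$ to block triangular form in which each diagonal tuple $(S_1,\ldots,S_m)$ has no nontrivial common invariant subspace. These tuples are the \emph{composition factors}. By the Jordan--H\"older theorem they are unique up to order and similarity. Call a factor \emph{critical} if the map $Y\mapsto\sum S_iYS_i^*$ has spectral radius $1$. By the Perron--Frobenius theorem for positive maps \cite{EH}, this map then has a nonzero fixed point $Y\ge0$. The range of $Y$ is invariant, so $Y>0$. Thus a similarity normalizes the factor so that $\sum S_iS_i^*=I$.

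Take one normalized critical factor from each similarity class, and let $U_i$ be the direct sum of the complex conjugates $\bar S_i$. If there is no critical factor, take the scalars $U_1=1$ and $U_i=0$ for $i>1$. The $U_i$ have some order $d\le n$, and $\sum U_iU_i^*=I_d$. Since $\sum\bar S_i\otimes S_i$ is the matrix of $Y\mapsto\sum S_iYS_i^*$,
\begin{equation}\label{detect}
\mbox{$1$ is an eigenvalue of }\textstyle\sum_iU_i\otimes S_i\mbox{ for every critical factor }(S_i).
\end{equation}
Bold letters will denote $\mathbf Z=I_d\otimes Z$. Define
\[
T=\sum_{i=1}^mU_i\otimes A_i,\qquad R_i=I_d\otimes A_i-(U_i^*\otimes I_n)T,\qquad N=T-I .
\]
Let $\Pi$ be the spectral projector of $T$ for the eigenvalue $1$ (possibly $\Pi=0$). We have $\Pi=\pi(T)$ for a polynomial $\pi$ with $\pi(1)=1$. Let $V$ be the column space of $\Pi$, $E$ its row space, and $r\le n^2$ its rank. The spaces $E$ and $V$ are dual to each other, and $N$ is nilpotent on both.

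\begin{lem}\label{bell}
Let $Z>-I$ satisfy (\ref{eqZ}), let $G=G(Z)$, and put $W=\mathbf\Delta+\sum_iR_i^*\mathbf GR_i$. Then for all $x\in\mathbb C^{dn}$,
\begin{equation}\label{bellman}
x^*\mathbf Zx=\min_{x'}\big\{x^*Wx+|x'-Tx|^2+x'^*\mathbf Zx'\big\}.
\end{equation}
\end{lem}

{\bf Proof.} Expanding and using $\sum U_iU_i^*=I_d$ gives $\sum R_i^*\mathbf GR_i=I_d\otimes\Phi(G)-T^*\mathbf GT$. Hence $\mathbf Z=W+T^*\mathbf GT$. It remains to note that $y^*\mathbf Gy=\min_{x'}\{|x'-y|^2+x'^*\mathbf Zx'\}$. \hfill\fbox{}

\medskip
The last tool is a discrete form of classical inequalities of Landau type; cf.\ \cite{HLP}.

\begin{lem}\label{landau}
For square summable scalar sequences $(y_k)_{k\ge0}$ and $(z_k)_{k\ge0}$,
\begin{align}
|y_0|^2&\le2\|y\|\,\|\nabla y\|,\label{L1}\\
\|z\|^2&\le\max\big\{4\|\nabla y-z\|^2,\ 28\|y\|\,\|\nabla z\|\big\}.\label{L2}
\end{align}
\end{lem}

{\bf Proof.} Inequality (\ref{L1}) follows from $|y_0|^2=\sum(|y_k|^2-|y_{k+1}|^2)$. For (\ref{L2}) we may assume that $\|\nabla y-z\|\le\frac12\|z\|$. Put $\gamma=\|y\|\|\nabla z\|$. Summation by parts and (\ref{L1}) give
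\[
\tfrac12\|z\|^2\le\Big|\sum_k\bar z_k(\nabla y)_k\Big|\le\gamma+|y_0z_0|\le\gamma+\sqrt{6\gamma}\,\|z\|.
\]
Thus $\|z\|^2\le(\sqrt6+\sqrt8)^2\gamma\le28\gamma$. \hfill\fbox{}

\section{Perturbation bounds}\label{s3}

A \emph{weight} on a finite-dimensional vector space is a function $w$ with values in $[0,1]$ such that $\{w\le t\}$ is a subspace for every $t\ge0$. It is a flag of subspaces labelled by finitely many numbers. A basis $(f_j)$ is \emph{adapted} to $w$ if $w(\sum\lambda_jf_j)=\max\{w(f_j):\lambda_j\ne0\}$. Any two flags, and hence any two weights, have a common adapted basis.

Let $w$ be a weight on the rows of length $n$. We extend it to rows $h=(h_1,\ldots,h_d)$ of length $dn$ by $w(h)=\max_lw(h_l)$. With an orthonormal adapted basis $\phi_1,\ldots,\phi_n$ we put
\[
D_w(\eps)=\sum_{j=1}^n\eps^{w(\phi_j)}\phi_j^*\phi_j .
\]
For each fixed row $h$ we have $\eps^{w(h)}h^*h\lesssim\mathbf D_w$.

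\begin{defn}
Let $w$ be a weight on $\mathbb C^{1\times n}$ and $b$ a weight on $E$. The pair $(w,b)$ is feasible if, for all $i$, $\phi\in\mathbb C^{1\times n}$, $h\in\mathbb C^{1\times dn}$ and $f,g\in E$,
\begin{align}
w(\phi A_i)&\le w(\phi),\tag{W1}\\
b(hR_i\Pi)&\le w(h),\tag{W2}\\
w(f)&\le\tfrac12\big(b(f)+b(fN)\big),\tag{W3}\\
b(g)&\le\max\big\{b(g-fN),\ \tfrac12\big(b(f)+b(gN)\big)\big\}.\tag{W4}
\end{align}
\end{defn}

The zero pair is feasible, and so is the pointwise supremum of any family of feasible pairs. Hence there is a \emph{greatest feasible pair}. A weight is called \emph{positive} if it vanishes only at $0$.

Let $f\in E$ be nonzero, and let $p\le r$ be least with $fN^p=0$. Condition (W4), applied to the pairs $fN^k,fN^{k+1}$, shows that the sequence
\begin{equation}\label{orbit}
0=b(fN^p),\ b(fN^{p-1}),\ \ldots,\ b(fN),\ b(f)
\end{equation}
has nondecreasing differences. Therefore
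\begin{equation}\label{drop}
b(fN)\le(1-1/r)\,b(f).
\end{equation}
By (W3) it follows that $w\le b$ on $E$. In particular, $b$ is positive if $w$ is.

We begin with the estimate from below.

\begin{lem}\label{lower}
The greatest feasible pair $(w,b)$ is positive, and $\eps^\delta D_w\lesssim H$ for every $\delta>0$.
\end{lem}

{\bf Proof.} Apply Lemma~\ref{bell} to $Z=H$, so that $W\ge\eps I$. For a sequence $x=(x_k)_{k\ge0}$ put
\[
u_k=x_{k+1}-Tx_k,\qquad J(x)=\sum_{k\ge0}\big(x_k^*Wx_k+|u_k|^2\big).
\]
Starting from any $x_0$ and choosing minimizers in (\ref{bellman}), we obtain a sequence with $J(x)\le x_0^*\mathbf Hx_0$. It is square summable. Define
\begin{align*}
\omega(\phi)&=\inf\{t\ge0:\ \eps^t\phi^*\phi\lesssim H\},\\
\beta(h)&=\inf\{t\ge0:\ \eps^t\|hx\|^2\lesssim J(x)\ \mbox{uniformly in }x\in\ell^2\}.
\end{align*}
These are weights, since $H\ge\eps I$ and $W\ge\eps I$. The extension of $\omega$ to rows of length $dn$ is given by the same formula with $\mathbf H$ in place of $H$. We check that $(\omega,\beta|_E)$ is feasible.

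Since $H\ge A_i^*GA_i$ and $G\asymp H$, (W1) holds. Since $W\ge R_i^*\mathbf GR_i$, we have $\beta(hR_i)\le\omega(h)$. The identity $hTx_k=hx_{k+1}-hu_k$ gives $\beta(hT)\le\beta(h)$, and hence $\beta(h\Pi)\le\beta(h)$. This proves (W2).

Next, $\nabla(fx)=fNx+fu$ and $\|u\|^2\le J(x)$. By (\ref{L1}), $\eps^t|fx_0|^2\lesssim J(x)$ whenever $2t>\beta(f)+\beta(fN)$. Taking the sequence constructed above gives $\eps^tf^*f\lesssim\mathbf H$, which proves (W3). Finally, apply (\ref{L2}) to $y=fx$ and $z=gx$. Here $\nabla y-z=(fN-g)x+fu$ and $\nabla z=gNx+gu$, and (W4) follows.

Thus $\omega\le w$. Summing $\eps^{w(\phi_j)+\delta}\phi_j^*\phi_j\lesssim H$ over $j$ gives the inequality. The function $\|H\|$ is semialgebraic and tends to $0$, so $\|H\|\lesssim\eps^\gamma$ for some $\gamma>0$. Hence $w\ge\omega\ge\gamma$ on nonzero rows. \hfill\fbox{}

\medskip
For the estimate from above, let $(w,b)$ be any positive feasible pair. Choose a basis $f_1,\ldots,f_r$ of $E$ adapted both to $b$ and to the weight $a(f)=b(fN)$. Put $a_j=a(f_j)$, $b_j=b(f_j)$ and $\mu_j=\frac12(a_j+b_j)$. By (\ref{drop}), $a_j<b_j$. For $v\in V$ let
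\[
B(v)=\sum_j\eps^{b_j}|f_jv|^2,\qquad M(v)=\sum_j\eps^{\mu_j}|f_jv|^2 .
\]

\begin{lem}\label{traj}
For every $v\in V$ there is a square summable sequence $(x_k)_{k\in\mathbb Z}$ in $V$, depending on $\eps$, such that $x_0=v$ and
\[
\mathcal J(x):=\sum_{k\in\mathbb Z}\big(B(x_k)+|x_{k+1}-Tx_k|^2\big)\lesssim M(v).
\]
\end{lem}

{\bf Proof.} We use the coordinates $f_jv$ on $V$, and we may use their Euclidean norm. Then $N$ becomes the matrix defined by $f_iN=\sum_jN_{ij}f_j$, and
\begin{equation}\label{pattern}
N_{ij}\neq0\ \Longrightarrow\ b_j\le a_i .
\end{equation}
For a row $p=(p^1,\ldots,p^r)$ and $c\in\{a,\mu,b\}$ put $|p|_c^2=\sum\eps^{-c_j}|p^j|^2$. Let $\|\cdot\|_c$ be the corresponding $\ell^2$ norm. We have
\begin{equation}\label{norms}
|p|_a\le|p|_\mu\le|p|_b,\qquad |pN|_b\lesssim|p|_a\le o(1)|p|_b .
\end{equation}

\emph{Step 1.} We show that for $\sigma=\pm1$ and square summable $(p_k)_{k\ge0}$,
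\begin{equation}\label{dual}
\|p\|_a+\|\nabla p\|_b\lesssim\|p\|+\|q\|_b,\qquad\mbox{where }q=\nabla p-\sigma pN .
\end{equation}
By (\ref{norms}), $\|\nabla p\|_b\lesssim\|q\|_b+\|p\|_a$. So if (\ref{dual}) fails, there are sequences $p$, along some $\eps\to0$, with
\[
\|p\|_a=1,\qquad\|p\|+\|q\|_b\to0,\qquad\|\nabla p\|_b=O(1).
\]
We obtain a contradiction by proving $\|p^i\|=o(\eps^{a_i/2})$ for all $i$. We use induction, ordering the indices by increasing $a_i$ and, for equal $a_i$, by decreasing $b_i$. The case $a_i=0$ is clear. Let $a_i=t>0$ and $b_i=t+s$, and put
\[
\mathcal O=\{l:\ a_l=t,\ b_l\le t+s\},\qquad\mathcal I=\{j:\ b_j=t,\ a_j\ge t-s\}.
\]

The submatrix of $N$ with rows $\mathcal O$ and columns $\mathcal I$ has full row rank. Indeed, suppose that $f$ is a nonzero combination of the $f_l$, $l\in\mathcal O$, and that $fN$ has no component in $\mathcal I$. We have $b(fN)=a(f)=t$. Let $g$ be the sum of the components of $fN$ with $b_j=t$. Then
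\[
b(g)=t,\qquad b(g-fN)<t,\qquad b(f)\le t+s,\qquad b(gN)<t-s,
\]
contrary to (W4).

Hence there is a column $e$, supported on $\mathcal I$ and independent of $\eps$, with $(Ne)_l=\delta_{li}$ for $l\in\mathcal O$. For $y=\sigma pe$ we get
\[
\nabla y-p^i=\sigma qe+\sum_{l\notin\mathcal O}(Ne)_l\,p^l .
\]
By (\ref{pattern}), an index $l$ which occurs here has either $a_l>t$, or $a_l=t$ and $b_l>b_i$. In the second case it precedes $i$. Thus $\|\nabla y-p^i\|=o(\eps^{t/2})$. Every $j\in\mathcal I$ has $t-s\le a_j<t$, so $\|y\|=o(\eps^{(t-s)/2})$ by induction. Also $\|\nabla p^i\|=O(\eps^{(t+s)/2})$. Now (\ref{L2}) gives $\|p^i\|^2=o(\eps^t)$, as required.

\emph{Step 2.} The function $\mathcal J^{1/2}$ is a Hilbert norm on $\ell^2(\mathbb Z;V)$. For a row $\phi$ of length $r$, let $\kappa(\phi)$ be the norm of the functional $x\mapsto\phi x_0$. By the Riesz theorem there are sequences of rows $p,q$ with
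\[
\phi x_0=\sum_{k\in\mathbb Z}\big(q_kx_k+p_k(x_{k+1}-Tx_k)\big),\qquad\|p\|^2+\|q\|_b^2=\kappa(\phi)^2 .
\]
This means that $q_k+p_{k-1}-p_kT=\delta_{k0}\phi$. With $p'_k=p_{-1-k}$ we have, for $k\ge0$,
\[
(\nabla p)_k+p_kN=q_{k+1}-(\nabla p)_kN,\qquad(\nabla p')_k-p'_kN=-q_{-1-k}.
\]
Apply (\ref{dual}) to both one-sided sequences. By (\ref{norms}), the term $(\nabla p)N$ is absorbed into the left-hand side. By (\ref{L1}), applied to each coordinate, $|p_0|_\mu^2\le2\|p\|_a\|\nabla p\|_b\lesssim\kappa(\phi)^2$, the norms being taken over $k\ge0$. The same bound holds for $p_{-1}$. Since $\phi=q_0+p_{-1}-p_0T$, (\ref{norms}) yields $|\phi|_\mu\lesssim\kappa(\phi)$.

Now $\kappa$ is the norm dual to $v\mapsto\min\{\mathcal J(x)^{1/2}:x_0=v\}$, and $|\cdot|_\mu$ is dual to $M^{1/2}$. The lemma follows. \hfill\fbox{}

\begin{lem}\label{upper}
Let $(w,b)$ be a positive feasible pair and $D=D_w$. Along a sequence $\eps\to0$, let Hermitian matrices $Z\to0$ satisfy (\ref{eqZ}) with $\|\Delta\|\le\eps$. Assume one of the following:
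\begin{itemize}
\item[(i)] $Z\ge0$, and $w(f_j)<\mu_j$ for all $j$;
\item[(ii)] $Z\le cD$ for a constant $c\ge1$.
\end{itemize}
Then $\lambda=\|D^{-1/2}ZD^{-1/2}\|$ is bounded.
\end{lem}

{\bf Proof.} Suppose not. Passing to a subsequence, we have $\lambda\to\infty$ and
\[
\lambda^{-1}D^{-1/2}ZD^{-1/2}\to Z^0\neq0 .
\]
In case (i), $Z^0\ge0$ and $Z^2\le\|Z\|Z$. In case (ii), $Z^0\le0$, and $Y=cD-Z\ge0$ satisfies $Y\to0$ and $Z^2\le2c^2D^2+2\|Y\|Y$. So in both cases
\begin{equation}\label{ZG}
0\le Z-G(Z)\le2Z^2\le o(\lambda)D .
\end{equation}
After a unitary change of basis $D$ is diagonal. By (W1) the $A_i$ are then block triangular, and $D^{1/2}A_iD^{-1/2}$ tends to the block diagonal part $A_i^0$. The tuples $(A_i)$ and $(A_i^0)$ have the same composition factors. From (\ref{eqZ}), (\ref{ZG}) and $D\ge\eps I$ we get
\begin{equation}\label{limit}
Z^0=\sum_i(A_i^0)^*Z^0A_i^0 .
\end{equation}

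Put $\theta=\lambda$ in case (i) and $\theta=c$ in case (ii), so that $G(Z)\le\theta D$. For $v\in V$, condition (W2) gives
\[
v^*Wv\le\eps|v|^2+\theta\sum_{i,h}\eps^{w(h)}|hR_i\Pi v|^2\lesssim\theta B(v),
\]
where $h$ runs over the coordinate rows. Let $x$ be the sequence of Lemma~\ref{traj}. By (\ref{bellman}),
\[
x_k^*\mathbf Zx_k-x_{k+1}^*\mathbf Zx_{k+1}\le x_k^*Wx_k+|x_{k+1}-Tx_k|^2 .
\]
Summing over $k\ge0$ bounds $v^*\mathbf Zv$ from above, and summing over $k<0$ bounds it from below. Hence $|v^*\mathbf Zv|\lesssim\theta M(v)$. By (W3), $M(v)\lesssim v^*\mathbf Dv$, and in case (i) even $M(v)\le o(1)\,v^*\mathbf Dv$. In both cases, therefore,
\[
|v^*\mathbf Zv|\le o(\lambda)\,v^*\mathbf Dv\qquad\mbox{uniformly in }v\in V .
\]
Take $v=\Pi\mathbf D^{-1/2}y$ with $y$ fixed. Then $\mathbf D^{1/2}v\to\pi(T^0)y$, where $T^0=\sum U_i\otimes A_i^0$. As $Z^0$ is semidefinite, we conclude that $\mathbf Z^0\pi(T^0)=0$.

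By (\ref{limit}), $\ker Z^0$ is invariant under the $A_i^0$. We have just shown that $\pi(T^0)$ induces the zero map on $\mathbb C^d\otimes(\mathbb C^n/\ker Z^0)$. Let $(S_i)$ be the tuple induced by $(A_i^0)$ on a minimal nonzero invariant subspace of $\mathbb C^n/\ker Z^0$. It is a composition factor of $(A_i)$. In the inner product given by $\pm Z^0$, (\ref{limit}) says that $\sum S_i^*S_i=I$, so this factor is critical. But $\pi(\sum U_i\otimes S_i)=0$ and $\pi(1)=1$, which contradicts (\ref{detect}). \hfill\fbox{}

\begin{thm}\label{main}
Let Eq.~(\ref{eq1}) be solvable and normalized so that $X_L=I$. Let $(w,b)$ be the greatest feasible pair, $D=D_w$, and let $\alpha_1\le\dots\le\alpha_n$ be the values of $w$ on an adapted basis. Then the $\alpha_j$ are rational numbers in $(0,1]$. There are $c,\eps_0>0$, depending on $A$, such that for $0<\eps\le\eps_0$:
\begin{itemize}
\item[(a)] if $\|\Delta A\|+\|\Delta Q\|\le\eps$ and Eq.~(\ref{eq1p}) is solvable, then
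\[
-cD(\eps)\le\Delta X_L\le cD(\eps);
\]
\item[(b)] if $\Delta A=0$ and $\Delta Q=\eps I$, then Eq.~(\ref{eq1p}) is solvable and $\Delta X_L\ge c^{-1}D(\eps)$.
\end{itemize}
In particular, the H\"older exponent exists and equals $\alpha_1$.
\end{thm}

{\bf Proof.} Let $\tau>1$. The function $t\mapsto t^\tau$ is increasing and strictly convex. So $(w^\tau,b^\tau)$ is a positive feasible pair with the same adapted bases, and
\[
w(f_j)^\tau\le\mu_j^\tau<\tfrac12(a_j^\tau+b_j^\tau).
\]
Lemma~\ref{upper}(i) gives $H\lesssim D_{w^\tau}$. Taking $\tau$ close to $1$ and using Lemma~\ref{lower}, we obtain
\begin{equation}\label{almost}
\eps^\delta D\lesssim H\lesssim\eps^{-\delta}D\qquad\mbox{for every }\delta>0 .
\end{equation}
The ordered eigenvalues of $H$ are semialgebraic, so they have rational exponents. By (\ref{almost}) these exponents are the $\alpha_j$. Hence $D^{-1/2}HD^{-1/2}$ is semialgebraic too, and by (\ref{almost}) its eigenvalues have exponent $0$. Thus $H\asymp D$, which proves (b).

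Next we claim that there are $\eta\in(0,\frac12]$ and $c$ such that every Hermitian solution of (\ref{eqZ}) satisfies
\begin{equation}\label{resid}
\|Z\|\le\eta,\quad\|\Delta\|\le\eps,\quad 0<\eps\le\eta\quad\Longrightarrow\quad-cD(\eps)\le Z\le cD(\eps).
\end{equation}
Otherwise there is a sequence of solutions with $\eps\to0$, $Z\to0$ and $\|D^{-1/2}ZD^{-1/2}\|\to\infty$. By Lemma~\ref{comp}, $Z\le H\lesssim D$. This contradicts Lemma~\ref{upper}(ii).

To prove (a), let $I+Z(t)$ be the maximal solution for the coefficients $\tilde A$ and $\tilde Q+tI$. It is continuous for $t\ge0$. There is a constant $c_1$ with $I+\tilde A^*\tilde A\le\tilde Q+c_1\eps I$, and so $Z(c_1\eps)\ge0$ by Lemma~\ref{comp}. If $0\le t\le c_1\eps$ and $Z(t)\ge-\frac12I$, then $Z(t)$ satisfies (\ref{eqZ}) with $\|\Delta\|\le c_2\eps$, where $c_2$ is a constant. In particular $0\le Z(c_1\eps)\le H(c_2\eps)$, so $\|Z(c_1\eps)\|<\eta$ for small $\eps$. If also $c_2\eps\le\eta$ and $c\|D(c_2\eps)\|<\eta$, then (\ref{resid}) shows that $\|Z(t)\|\ne\eta$ on $[0,c_1\eps]$. By continuity $\|Z(0)\|<\eta$. Now (\ref{resid}) and $D(c_2\eps)\asymp D(\eps)$ give (a). \hfill\fbox{}

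\begin{rem}
Without the normalization, the theorem holds with $X_L^{1/2}DX_L^{1/2}$ in place of $D$; for (b), use the monotonicity in $Q$ given by Lemma~\ref{comp}. In the language of \cite{H}, part (a) says that $\|P^{-1}\Delta X_LP^{-1}\|\le c$ for $P=D(\eps)^{1/2}$. By (b), every positive definite $P(\eps)$ with such a bound satisfies $D(\eps)\lesssim P(\eps)^2$.
\end{rem}

\section{The exponents and their computation}\label{s4}

Let $K\subset(0,1]$ be a finite set containing $1$. A \emph{chain} in $K$ is a sequence $0=s_0<s_1<\dots<s_p$, $p\ge1$, with $s_1,\ldots,s_p\in K$ and with nondecreasing differences $s_j-s_{j-1}$. Its \emph{last midpoint} is $\frac12(s_{p-1}+s_p)$.

\begin{defn}
The set $K$ is admissible if every $t\in K\setminus\{1\}$ is the last midpoint of a chain in $K$.
\end{defn}

For an admissible set we fix such a chain for each $t$, and denote its last two terms by $t^-<t^+$.

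\begin{lem}\label{maxp}
Let $K$ be admissible. If $y:K\cup\{0\}\to\mathbb R$ satisfies $y(0)=y(1)=0$ and $2y(t)\le y(t^-)+y(t^+)$ for $t\in K\setminus\{1\}$, then $y\le0$. The elements of $K$ are rational, with a common denominator at most $3^{|K|-1}$.
\end{lem}

{\bf Proof.} If $y$ had a positive maximum, the inequality would fail at the largest point where it is attained. Hence the linear system $2y(t)=y(t^-)+y(t^+)$, with $y(0)=0$ and $y(1)=1$, is nonsingular. Its solution is $y(t)=t$. Its matrix is an integer matrix of order $|K|-1$ with rows of norm at most $\sqrt6$. Cramer's rule and Hadamard's inequality finish the proof. \hfill\fbox{}

\medskip
If $r=0$, then (W2)--(W4) are void, the greatest $w$ equals $1$ on all nonzero rows, and $\alpha_1=1$. Otherwise the following lemma applies.

\begin{lem}\label{tight}
Let $r\ge1$, let $(w,b)$ be the greatest feasible pair, and put $K=b(E\setminus\{0\})\cup\{1\}$. Then $K$ is admissible, every $\alpha_j<1$ is the last midpoint of a chain in $K$, and $\alpha_1=\frac12\min K$.
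\end{lem}

{\bf Proof.} Since $b$ is positive, each sequence (\ref{orbit}) is a chain in $K$. Let $t\in(0,1)$ be a value of $w$. Replace this value by $t+\delta$ and leave all other values unchanged. Only finitely many numbers occur in (W1)--(W4), so for small $\delta>0$ we get a weight which still satisfies (W1) and (W2). By maximality (W3) must fail. Hence $t=\frac12(b(f)+b(fN))$ for some $f\ne0$, and $t$ is a last midpoint.

Now let $t\in(0,1)$ be a value of $b$ but not of $w$. Raise this value of $b$ in the same way. Conditions (W1)--(W3) survive, so (W4) must fail. Hence there are $f,g$ with $b(g)=t$ and $b(f)+b(gN)=2t$. By (\ref{drop}), $b(f)>t$. In the chain (\ref{orbit}) of $g$, replace the last term $t$ by $b(f)$. The result is a chain with last midpoint $t$. Thus $K$ is admissible.

Every last midpoint is at least $\frac12\min K$, so $\alpha_1\ge\frac12\min K$. Conversely, take $f\ne0$ with $b(f)=\min K$. Then $fN=0$ by (\ref{drop}), and $w(f)\le\frac12\min K$ by (W3). \hfill\fbox{}

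\begin{thm}\label{char}
Fix $m\ge2$. The set of H\"older exponents of all solvable equations (\ref{eq1}), of all orders $n$, is
\[
\Sigma=\{1\}\cup\big\{\tfrac12\min K:\ K\mbox{ admissible}\big\}.
\]
Every element of $\Sigma$ is attained with $X_L=I$, with $A_1,A_2$ having entries $0$ and $1$, and with $A_i=0$ for $i>2$.
\end{thm}

{\bf Proof.} By Theorem~\ref{main} and Lemma~\ref{tight}, every exponent lies in $\Sigma$. The value $1$ is attained at $A=0$.

Let $K$ be admissible and $\ell=\min K$. The set $K'=K\cup\{\ell/2\}$ is admissible too, with the chain $0,\ell$ for the new point. For $t\in K'\setminus\{1\}$ let $s_0^t<\dots<s_{p_t}^t$ be its chain. We take a row space whose coordinate rows are
\[
\phi_{tj}\quad(t\in K'\setminus\{1\},\ 1\le j\le p_t),\qquad\xi_{tj}\quad(\mbox{for those $t,j$ with }s_j^t<1).
\]
Put $\phi_{t0}=0$ and $\psi_t=\phi_{tp_t}$. For each $s\in K'\setminus\{1\}$, arrange the $\xi_{tj}$ with $s_j^t=s$ in a list. Define
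\begin{align*}
\phi_{tj}A_1&=\phi_{tj}+\phi_{t,j-1},&\xi_{tj}A_1&=\mbox{the next member of its list},\\
\xi_{tj}A_2&=\phi_{tj},&\psi_sA_2&=\mbox{the first member of the list of }s .
\end{align*}
A missing member means $0$, and $A_2$ annihilates the remaining $\phi_{tj}$. Let $w^0$ and $b^0$ be the weights, adapted to the coordinate rows, with
\[
w^0(\phi_{tj})=\tfrac12(s_{j-1}^t+s_j^t),\qquad w^0(\xi_{tj})=s_j^t,\qquad b^0(\phi_{tj})=s_j^t .
\]

The steps from $\psi_s$ into its list, and along this list, preserve $w^0$. All other off-diagonal steps decrease it. So $A_1$ and $A_2$ are triangular in a suitable ordering, with diagonal pairs $(1,0)$ and $(0,0)$. Hence $\rho(\Phi)=1$, and for $Q=I+\Phi(I)$ Lemma~\ref{maxi} gives $X_L=I$. Moreover $d=1$, $T=A_1$, $R_1=0$ and $R_2=A_2$. The space $E$ is spanned by the $\phi_{tj}$, and $\xi_{tj}\Pi=0$.

The pair $(w^0,b^0)$ satisfies (W1)--(W3) by construction. For (W4), suppose that $b^0(g-fN)<b^0(g)=s_j^t$, where $\phi_{tj}$ occurs in $g$. Then $\phi_{tj}$ occurs in $fN$, so $\phi_{t,j+1}$ occurs in $f$. Therefore
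\[
b^0(f)+b^0(gN)\ge s_{j+1}^t+s_{j-1}^t\ge2s_j^t .
\]
Thus $(w^0,b^0)$ is feasible, and $\alpha_1\ge\ell/2$.

For the greatest pair put $y(t)=w(\psi_t)$, $y(0)=0$ and $y(1)=1$. Conditions (W1) and (W2) give $b(\phi_{tj})\le y(s_j^t)$. Then (W3) gives $2y(t)\le y(t^-)+y(t^+)$. Lemma~\ref{maxp}, applied to $y(t)-t$, shows that $\alpha_1\le y(\ell/2)\le\ell/2$. \hfill\fbox{}

\begin{thm}\label{spec}
The set $\Sigma$ contains $5/32$ and all rational numbers in $(0,1/8]$. Moreover,
\[
\Sigma\cap\Big(\frac5{32},\,1\Big]=\Big\{1,\ \frac16\Big\}\cup\Big\{\frac16+\frac1{3\cdot4^j}:\ j=0,1,2,\ldots\Big\}.
\]
\end{thm}

{\bf Proof.} Put $\ell_j=\frac13+\frac23\,4^{-j}$, so that $\ell_0=2\ell_1=1$. The set $\{\ell_0,\ldots,\ell_j\}\cup\{2\ell_1,\ldots,2\ell_j\}$ is admissible. Indeed, $\ell_i$ has the chain $0,2\ell_i$ for $i\ge1$, and $2\ell_i$ has the chain $0,\ell_{i-1},1$ for $i\ge2$. The set $\{\frac13,\frac23,1\}$ is admissible, with the chains $0,\frac23$ and $0,\frac13,1$. We may adjoin to it $\frac56,\frac5{12},\frac58,\frac5{16}$, with the chains
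\[
0,\tfrac13,\tfrac23,1;\qquad0,\tfrac56;\qquad0,\tfrac5{12},\tfrac56;\qquad0,\tfrac58 .
\]
Hence $\ell_j/2$, $1/6$ and $5/32$ belong to $\Sigma$.

Let $0<\ell\le\frac14$ be rational. Choose a positive multiple $q$ of $6$ with $q\ell\in\mathbb Z$, and put $K=\{1\}\cup([\ell,\frac56]\cap q^{-1}\mathbb Z)$. The following table shows that $K$ is admissible, so $\ell/2\in\Sigma$.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{ll}
\hline
\mbox{range of }t&\mbox{chain with last midpoint }t\\
\hline
\ell\le t\le\frac5{12}&0,\ 2t\\
\frac5{12}\le t\le\frac5{12}+\frac\ell2\qquad&0,\ \ell,\ 2t-\ell\\
\frac5{12}+\frac\ell2\le t\le\frac58&0,\ 2t-\frac56,\ \frac56\\
\frac58\le t\le\frac34&0,\ 2t-1,\ 1\\
\frac34\le t\le\frac56&0,\ t-\frac12,\ 2t-1,\ 1\\
\hline
\end{array}
\]

Finally, let $K$ be admissible with $\frac5{16}<\ell=\min K<1$. The last midpoint $t$ of a chain with $p$ steps satisfies
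\begin{equation}\label{mid}
\big(p-\tfrac12\big)\ell\le t\le\big(1-\tfrac1{2p}\big)s_p .
\end{equation}
Since $p\ell\le1$, we have $p\le3$, and so $K\setminus\{1\}\subset(0,\frac56]$. Also, by (\ref{mid}),
\begin{equation}\label{double}
t\in K\setminus\{1\},\quad t<\tfrac32\ell\quad\Longrightarrow\quad2t\in K .
\end{equation}
In particular $\ell\le\frac12$.

Let $t\in K$ and $t\le\frac38$. Then $2t\in K$ and $\frac58<2t\le\frac34<\frac52\ell$. By (\ref{mid}), the chain of $2t$ has $p=2$ and $s_2>\frac56$. Hence $s_2=1$ and $s_1=4t-1\in K$. This excludes $\ell<\frac13$, since then $4\ell-1<\ell$.

Suppose that $\ell>\frac13$. Then all chains have $p\le2$, and $K\setminus\{1\}\subset(0,\frac34]$. Starting from $\ell$, apply the map $t\mapsto4t-1$ as long as $t\le\frac38$. It multiplies $t-\frac13$ by $4$, so after some $j\ge0$ steps we reach $t\in K\cap(\frac38,\frac12]$. By (\ref{double}), $2t\in K$. As $2t>\frac34$, we get $t=\frac12$, and therefore $\ell=\ell_{j+1}$. \hfill\fbox{}

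\medskip
We turn to the computation of $w$. For a weight $b'$ on $E$, replace $b$ by $b'$ inside the two arithmetic means in (W3) and (W4). Let $\Gamma(b')$ be the greatest pair satisfying the four conditions so modified. For $0\le t<1$, its sublevel spaces at $t$ are the smallest subspaces $\mathcal W\subset\mathbb C^{1\times n}$ and $\mathcal B\subset E$ such that, for all $i$ and all $f,g\in E$,
\begin{equation}\label{rules}
\begin{aligned}
&\mathcal WA_i\subset\mathcal W,\qquad\mathcal W^dR_i\Pi\subset\mathcal B,\\
&b'(f)+b'(fN)\le2t\ \Longrightarrow\ f\in\mathcal W^d,\\
&g-fN\in\mathcal B,\ \ b'(f)+b'(gN)\le2t\ \Longrightarrow\ g\in\mathcal B .
\end{aligned}
\end{equation}
These spaces change only when $2t$ is a sum of two values of $b'$. For each pair of such values, the rules are carried out by taking sums, intersections, images and preimages of subspaces. The closure is reached after at most $n+r$ rounds. Thus $\Gamma$ is evaluated by polynomially many Gaussian eliminations.

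\begin{thm}\label{algo}
Let $r\ge1$ and let $(w,b)$ be the greatest feasible pair. Put $b^{(0)}=1$ on $E\setminus\{0\}$ and $(w^{(k+1)},b^{(k+1)})=\Gamma(b^{(k)})$. Then for $k\ge1$,
\[
0\le w^{(k)}-w\le\theta_k:=3^r\Big(1-\frac1{32r^2}\Big)^k .
\]
After $O(r^3)$ steps, $w$ is obtained exactly by rounding $w^{(k)}$ to the nearest fractions with denominator at most $2\cdot3^r$. Hence, given the normalized $A_i$ and the $U_i$, the weight $w$ is computed by a number of exact arithmetic operations and comparisons which is polynomial in $m$ and $n$.
\end{thm}

{\bf Proof.} We have $\Gamma(b)\ge(w,b)$. It follows that $\Gamma(b)$ is feasible, so $\Gamma(b)=(w,b)$. Since $\Gamma$ is monotone, $w^{(k)}\ge w$ and $b^{(k)}\ge b$.

Put $\chi_k(t)=t+\theta_k\sqrt t$ and $u=1/(2r)$. If $s,s'\ge0$, $s+s'\le2t$ and $s'\le(1-u)t$, then
\[
\sqrt s+\sqrt{s'}\le\sqrt t\big(\sqrt{1+u}+\sqrt{1-u}\big)\le2\sqrt t\,(1-u^2/8),
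\]
and hence
\begin{equation}\label{contr}
\chi_k(s)+\chi_k(s')\le2\chi_{k+1}(t).
\end{equation}

By Lemmas~\ref{maxp} and~\ref{tight}, the nonzero values of $b$ are at least $3^{-r}$. So $b^{(0)}\le\chi_0(b)$. Assume that $b^{(k)}\le\chi_k(b)$, fix $t<1$, and put
\[
\mathcal W=\{w\le t,\ w^{(k+1)}\le\chi_{k+1}(t)\},\qquad\mathcal B=\{b\le t,\ b^{(k+1)}\le\chi_{k+1}(t)\}.
\]
These subspaces obey (\ref{rules}) with $b'=b$. The first line is clear. In the second line, $s=b(f)$ and $s'=b(fN)$ satisfy $s'\le\frac{2r-2}{2r-1}t\le(1-u)t$ by (\ref{drop}). So (\ref{contr}) gives $w^{(k+1)}(f)\le\chi_{k+1}(t)$. In the third line, (W4) gives $b(g)\le t$, and so $s'=b(gN)\le(1-u)t$. Then (\ref{contr}) with $s=b(f)$ gives $b^{(k+1)}(g)\le\chi_{k+1}(t)$.

By minimality, $\mathcal W=\{w\le t\}$ and $\mathcal B=\{b\le t\}$. Therefore $w^{(k+1)}\le\chi_{k+1}(w)$ and $b^{(k+1)}\le\chi_{k+1}(b)$, which proves the estimate by induction.

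By Lemmas~\ref{maxp} and~\ref{tight}, the values of $w$ have denominators at most $2\cdot3^r$. Distinct fractions of this kind differ by at least $9^{-r}/4$. Rounding, which can be done by continued fractions, is thus exact once $\theta_k<9^{-r}/8$. \hfill\fbox{}

\section{Examples}\label{s5}

\begin{exam}
Let $m=1$ and $\rho(X_L^{-1}A)=1$. Let $p$ be the largest order of a Jordan block of $X_L^{-1}A$ with an eigenvalue of modulus one.
\end{exam}

Here $U_1$ is unitary, so $R_1=0$ and (W2) is void. The Jordan blocks of $N$ on $E$ have the same orders as the blocks just mentioned. By (\ref{orbit}), $\min K\le1/p$. Conversely, give the weights $1/p,2/p,\ldots$ to the rows of each Jordan chain, starting from the eigenvector. With $w=0$ this is a feasible pair, (W4) being checked as in Theorem~\ref{char}. Hence the H\"older exponent is $1/(2p)$, as the splitting of Jordan blocks suggests. If instead $\rho(X_L^{-1}A)<1$, then $r=0$ and the exponent is $1$.

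\begin{exam}
Let $m=2$, $n=4$, and
\[
A_1=\begin{pmatrix}1&0&0&0\\1&1&0&0\\0&0&1&0\\0&0&1&1\end{pmatrix},\quad
A_2=\begin{pmatrix}0&0&0&0\\0&0&0&1\\0&0&0&0\\0&0&0&0\end{pmatrix},\quad
Q=\begin{pmatrix}3&1&0&0\\1&2&0&0\\0&0&3&1\\0&0&1&3\end{pmatrix}.
\]
\end{exam}

By Lemma~\ref{maxi}, $X_L=I$. We have $T=A_1$, $R_1=0$, $R_2=A_2$ and $\Pi=I$. For the coordinate rows $e_j$, conditions (W2)--(W4) give in turn
\begin{align*}
b(e_2)&\le1,&b(e_1)&\le\tfrac12,&w(e_1)&\le\tfrac14,&w(e_2)&\le\tfrac34,\\
b(e_4)&\le\tfrac34,&b(e_3)&\le\tfrac38,&w(e_3)&\le\tfrac3{16},&w(e_4)&\le\tfrac9{16}.
\end{align*}
The pair adapted to the $e_j$ with these values is feasible, so it is the greatest one. Thus
\[
D(\eps)=\mathrm{diag}\big(\eps^{1/4},\ \eps^{3/4},\ \eps^{3/16},\ \eps^{9/16}\big),
\]
and the H\"older exponent is $3/16$. Attaching a third block in the same way, with $e_4A_2=e_6$, gives the exponent $9/64$, which lies between $1/8$ and $5/32$.

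\section{Concluding remarks}\label{s6}

For every solvable equation (\ref{eq1}), the four conditions (W1)--(W4) determine the order of sensitivity of $X_L$ in each direction. For $m\ge2$ the H\"older exponent need not be the reciprocal of an integer, and two coefficients already produce every value that can occur.

The bound is asymptotic. We have not estimated the constants $c$ and $\eps_0$, and we have not minimized the explicit bound of \cite{H} over $P$ in the noncritical case. Theorem~\ref{algo} relies on exact rank decisions, as the computation of a Jordan form does. Finally, on the interval $(1/8,5/32)$ the set $\Sigma$ is described by the criterion of Theorem~\ref{char}, but we have no explicit list of its elements there.

\begin{thebibliography}{99}

\bibitem{AMT} Anderson, W.N., Morley, T.D., Trapp, G.E. Positive solutions to $X=A-BX^{-1}B^*$, \emph{Linear Algebra Appl.}, V.134, 1990, pp.53--62.

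\bibitem{ERR} Engwerda, J.C., Ran, A.C.M., Rijkeboer, A.L. Necessary and sufficient conditions for the existence of a positive definite solution of the matrix equation $X+A^*X^{-1}A=Q$, \emph{Linear Algebra Appl.}, V.186, 1993, pp.255--275.

\bibitem{GL} Guo, C.-H., Lancaster, P. Iterative solution of two matrix equations, \emph{Math. Comput.}, V.68, 1999, pp.1589--1603.

\bibitem{LHZ} Long, J., Hu, X., Zhang, L. On the Hermitian positive definite solution of the matrix equation $X+A^*X^{-1}A+B^*X^{-1}B=I$, \emph{Bull. Braz. Math. Soc.}, V.39, 2008, pp.371--386.

\bibitem{HL} He, Y., Long, J. On the Hermitian positive definite solution of the nonlinear matrix equation $X+\sum_{i=1}^mA_i^*X^{-1}A_i=I$, \emph{Appl. Math. Comput.}, V.216, 2010, pp.3480--3485.

\bibitem{BLM} Bini, D.A., Latouche, G., Meini, B. Solving nonlinear matrix equations arising in tree-like stochastic processes, \emph{Linear Algebra Appl.}, V.366, 2003, pp.39--64.

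\bibitem{HH} Hasanov, V.I., Hakkaev, S. Newton's method for a nonlinear matrix equation, \emph{C.R. Acad. Bulg. Sci.}, V.68, 2015, pp.973--982.

\bibitem{Xu} Xu, S.F. Perturbation analysis of the maximal solution of the matrix equation $X+A^*X^{-1}A=P$, \emph{Linear Algebra Appl.}, V.336, 2001, pp.61--70.

\bibitem{SX} Sun, J.-G., Xu, S.F. Perturbation analysis of the maximal solution of the matrix equation $X+A^*X^{-1}A=P$. II, \emph{Linear Algebra Appl.}, V.362, 2003, pp.211--228.

\bibitem{HI} Hasanov, V.I., Ivanov, I.G. On two perturbation estimates of the extreme solutions to the equations $X\pm A^*X^{-1}A=Q$, \emph{Linear Algebra Appl.}, V.413, 2006, pp.81--92.

\bibitem{DLL} Duan, X., Li, C., Liao, A. Solutions and perturbation analysis for the nonlinear matrix equation $X+\sum_{i=1}^mA_i^*X^{-1}A_i=I$, \emph{Appl. Math. Comput.}, V.218, 2011, pp.4458--4466.

\bibitem{H} Hasanov, V.I. Perturbation bounds for the matrix equation $X+A^*\widehat X^{-1}A=Q$, arXiv:1903.00074, 2019.

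\bibitem{MBO} Moro, J., Burke, J.V., Overton, M.L. On the Lidskii--Vishik--Lyusternik perturbation theory for eigenvalues of matrices with arbitrary Jordan structure, \emph{SIAM J. Matrix Anal. Appl.}, V.18, 1997, pp.793--817.

\bibitem{S} Sturm, J.F. Error bounds for linear matrix inequalities, \emph{SIAM J. Optim.}, V.10, 2000, pp.1228--1248.

\bibitem{SWW} Sremac, S., Woerdeman, H.J., Wolkowicz, H. Error bounds and singularity degree in semidefinite programming, \emph{SIAM J. Optim.}, V.31, 2021; arXiv:1908.04357.

\bibitem{FN} Foster, J., Ney, P. Decomposable critical multi-type branching processes, \emph{Sankhy\=a Ser. A}, V.38, 1976, pp.28--37.

\bibitem{KR} Kr\"uger, T., Renfrew, D. Singularity degree of structured random matrices, arXiv:2108.08811, 2021.

\bibitem{HKKP} Haiden, F., Katzarkov, L., Kontsevich, M., Pandit, P. Semistability, modular lattices, and iterated logarithms, arXiv:1706.01073, 2017.

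\bibitem{W} Willems, J.C. Least squares stationary optimal control and the algebraic Riccati equation, \emph{IEEE Trans. Automat. Control}, V.16, 1971, pp.621--634.

\bibitem{ZP} Zwick, U., Paterson, M. The complexity of mean payoff games on graphs, \emph{Theoret. Comput. Sci.}, V.158, 1996, pp.343--359.

\bibitem{BCR} Bochnak, J., Coste, M., Roy, M.-F. \emph{Real Algebraic Geometry}, Springer, Berlin, 1998.

\bibitem{EH} Evans, D.E., H{\o}egh-Krohn, R. Spectral properties of positive maps on $C^*$-algebras, \emph{J. London Math. Soc. (2)}, V.17, 1978, pp.345--355.

\bibitem{HLP} Hardy, G.H., Littlewood, J.E., P\'olya, G. \emph{Inequalities}, 2nd ed., Cambridge University Press, 1952.

\end{thebibliography}

\end{document}
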